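\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_{2}}
\newcommand{\dG}{\mathrm{d}\Gamma}

\begin{document}
\title{Exponential Photon Advantage in Quantum Reading of an Encoded Lossy Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a digital memory whose cells have fixed reflectivities $r_{0}<r_{1}<1$ and no thermal noise. It holds one of at most $2^{b}$ known patterns, and we count the photons needed to retrieve a bit encoded in the pattern. We give codebooks, on $2^{O(\log^{4}b)}$ cells, for which a source of two-mode squeezed light needs $O(\log^{3}b)$ photons, while a classical source needs $\Omega(b/\log^{4}b)$. Both sources are assisted by ideal passive optics, any number of passes, an arbitrary quantum receiver and classical feedback. Conversely, on any $2^{b}$ passive linear memories with loss bounded away from zero, every quantum reader using $N\geq1$ photons can be simulated to constant accuracy with $O(Nb)$ photons of laser light and heterodyne detection. The largest advantage of quantum reading under fixed loss is therefore $b$, up to a polylogarithmic factor.
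\end{abstract}

\maketitle

Entangled light can read an optical memory with fewer photons than laser light. Pirandola proved this for a single reflection from a cell with two possible reflectivities, using the Einstein-Podolsky-Rosen (EPR) correlations of two-mode squeezed vacuum (TMSV) states \cite{Pirandola}. He also suggested that a photodegradable memory could be legible to quantum light and yet be destroyed by a classical attempt to read it. Such a memory calls for a wide gap between the two photon budgets, which must persist when the classical reader is well equipped.

Much of what is known points to a narrow gap. Loss restricts the discrimination of two attenuators by any probe \cite{MMP,Nair}, and it reduces the quantum gain in phase estimation to a constant factor \cite{Metrology}. Repeated passes recover even this factor without entanglement \cite{Multipass}. Noise and loss also obstruct quantum search \cite{Search}. Addressing many pixels at once can save a logarithmic factor, but this requires only an interferometer \cite{MMP}. Other known advantages concern different resources, such as the number of trials on a random displacement channel \cite{Oh} or the quantum memory of the receiver \cite{Blue}.

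In this Letter, we determine how wide the gap can be, up to a polylogarithmic factor. We keep the cells of Ref.~\cite{Pirandola}, with any fixed $r_{0}<r_{1}<1$, and encode a bit in many of them. For a suitable code, replacing the laser by an EPR source in a reader with feedback lowers the photon cost from $2^{\Omega(k)}$ to $O(k^{3})$. To our knowledge, this is the first superpolynomial photon advantage for a passive lossy object against classical light with unlimited passes, feedback and a quantum receiver. We then show that the advantage never exceeds a constant times the number of bits needed to specify the pattern. Our code nearly reaches this limit.

Let us describe a passive memory on $M$ modes by an $M\times M$ matrix $S$ with operator norm $\|S\|\leq1$. A \emph{call} to the memory applies the pure-loss channel that maps a coherent state of amplitude $\alpha\in\mathbb{C}^{M}$ to one of amplitude $S\alpha$. A \emph{disk} with pattern $x\in\{0,1\}^{M}$ is the memory $S_{x}=\mathrm{diag}(\sqrt{r_{x_{1}}},\dots,\sqrt{r_{x_{M}}})$, and a \emph{codebook} is a set of patterns. A \emph{quantum reader} makes any finite number of calls, separated by arbitrary quantum operations, and ends with a measurement. Its \emph{energy} on $S$ is the mean number of photons incident on the memory, summed over all calls. No other resource is counted.

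A \emph{classical reader} consists of an optical bench, with any finite number of modes initially in the vacuum, and a receiver, which is an arbitrary quantum system. Each of its finitely many steps has three parts.
\begin{enumerate}
\item[(i)] The bench undergoes a passive linear unitary and a displacement, which represents the injection of laser light.
\item[(ii)] The memory is called on $M$ modes of the bench.
\item[(iii)] Some modes are handed to the receiver and replaced by vacuum. The receiver applies any quantum instrument to everything it holds, and appends the outcome to a classical \emph{record}.
\end{enumerate}
Every choice, including when to stop and what to output, may depend on the record so far. The receiver acts on the bench only through this record. The model includes the classical transmitters of Ref.~\cite{Pirandola}, multipass interferometers, cavities, and collective measurements on stored light. An \emph{EPR reader} is the same apparatus with a source of TMSV states, whose signal modes enter the bench and whose idler modes enter the receiver.

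\textit{The locked code}.~Fix $0\leq r_{0}<r_{1}<1$ and set
\begin{equation}
q=\frac{(\sqrt{r_{1}}-\sqrt{r_{0}})^{2}}{16},\quad
\gamma=\frac{q}{40}\min\Big\{1,\log_{2}\frac{1}{\sqrt{r_{1}}}\Big\}.
\end{equation}
In statements about disks, implied constants depend only on $r_{0}$ and $r_{1}$. For an integer $k$, let $m=12k^{3}$ and $R=\lfloor qk^{2}/4\rfloor$. A \emph{point} is a pair in $\{1,\dots,k\}\times\Ft^{k}$. An \emph{address} $z=(z_{1},\dots,z_{k})\in\Ft^{k^{2}}$ consists of the $k$ points $(j,z_{j})$.

The disk stores two tables. The first assigns a label $\pi(i)\in\Ft^{m}$ to every point $i$. We write $\pi(z)$ for the list of the $k$ labels of an address. The second table hides a function $g:\Ft^{k^{2}}\to\Ft^{k^{2}}$ behind these labels:
\begin{equation}
\Lambda(z,w)=\begin{cases}g(z)&\text{if }w=\pi(z),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Each entry $e$ of either table occupies a \emph{group} of cells. The group has one cell for each string $y$ of the same length as $e$, and that cell stores the parity $y\cdot e$. Thus $M=2^{O(k^{4})}$.

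The encoded bit is $f=0$ if $g$ is a permutation. It is $f=1$ if $g(z)=\lambda(Hz)$ for a binary $R\times k^{2}$ matrix $H$ and an injective map $\lambda$. We call $\mathcal{L}_{k}$ the codebook of all patterns of these two kinds. Finding $f$ from $g$ is a form of Simon's problem \cite{Simon}. Hiding a problem behind random labels is an idea from the oracle separations for quantum depth \cite{Depth}. Here the depth is limited by loss, which afflicts the quantum reader as well.

Our first result bounds every classical reader. All proofs are in the Supplemental Material below.

\begin{theorem}[classical reading bound]\label{T1}
Fix $0\leq r_{0}<r_{1}<1$. For all large $k$ there is a codebook $X_{k}\subseteq\mathcal{L}_{k}$ with $\log_{2}|X_{k}|=O(k^{4}2^{\gamma k})$ and the following property. Every classical reader that retrieves $f$ with error at most $1/3$ on each pattern of $X_{k}$ has energy greater than $2^{\gamma k}$ on some pattern of $X_{k}$.
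\end{theorem}

\noindent The reason is that a wave can acquire only about one unknown label per reflection, while its amplitude decays exponentially with the number of reflections. The remaining labels of an address must come from the record, which contains few of them. The light therefore reaches too few values of $g$ to meet a collision. An EPR source removes this obstacle.

\begin{theorem}[EPR reading]\label{T2}
Fix $0\leq r_{0}<r_{1}<1$. For all large $k$, an EPR reader with energy $O(k^{3}/q^{2})$ retrieves $f$ with error at most $1/10$ on each pattern of $\mathcal{L}_{k}$. No photon meets the disk more than once.
\end{theorem}

\noindent This reader collects the $k$ labels, in superposition, on separate photons. It teleports them together onto a fresh photon, which reads $\Lambda$, and then erases them with $k$ more photons. Most of the erasures fail, but the fraction $q$ that succeeds is enough to reveal $f$.

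\textit{Limit of the advantage}.~The next result applies to every task and to general scattering matrices. We write $\TV$ for the total variation distance.

\begin{theorem}[classical simulation]\label{T3}
Let $0<t,\delta<1$ and $N,b\geq1$. Let $X$ be a set of at most $2^{b}$ memories on the same modes, each with $\|S\|\leq t$. For every quantum reader with energy at most $N$ on $X$, there is a classical reader with energy
\begin{equation}
O\big((1-t)^{-3}\delta^{-6}\,Nb\big)
\end{equation}
whose output distribution is within $\delta$ of the quantum one, in $\TV$, for each memory in $X$. It uses only adaptively chosen single-pass coherent pulses and heterodyne detection. The implied constant is absolute.
\end{theorem}

\noindent The simulator probes the mode in which its current estimate of the memory is most uncertain. This resembles the classical simulation of quantum learners \cite{Servedio}. With noiseless queries, Grover's algorithm rules out a cost linear in $N$. Under loss, linearity follows from a stronger form of the hybrid argument of Ref.~\cite{BBBV}, which we derive from Harnack's inequality (Lemma~\ref{L4}).

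For a non-constant bit $f$ on a codebook, let $N_{c}(f)$ and $N_{q}(f)$ be the infima of the worst-case energies of classical and quantum readers with error at most $1/3$ on each pattern. The three theorems give our main result.

\begin{corollary}[largest advantage]\label{C1}
Fix $0\leq r_{0}<r_{1}<1$. Let $\mathcal{A}(b)$ be the supremum of $N_{c}(f)/N_{q}(f)$ over disks of all sizes, codebooks of at most $2^{b}$ patterns, and non-constant bits $f$. As $b\to\infty$,
\begin{equation}
\Omega(b/\log^{7}b)\leq\mathcal{A}(b)\leq O(b).
\end{equation}
The lower bound is obtained on $2^{O(\log^{4}b)}$ cells, with an EPR reader of energy $O(\log^{3}b)$ and with $N_{c}(f)=\Omega(b/\log^{4}b)$.
\end{corollary}

\textit{Scope}.~The separation is asymptotic, and the exponent $\gamma$ is small. The EPR reader needs feedback and an ideal quantum receiver, and we have not treated thermal noise. The code $\mathcal{L}_{k}$ is explicit, while its subset $X_{k}$ comes from an existence argument. We do not know whether a similar gap is possible on $\mathrm{poly}(b)$ cells, or with a quantum reader that has no feedback.

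\textit{Conclusion}.~A disk irradiated with $N$ photons absorbs between $(1-r_{1})N$ and $N$ of them on average, so our bounds also hold for the absorbed dose. A confidential photodegradable memory of the kind suggested in Ref.~\cite{Pirandola} thus exists in principle: EPR light reads it at a dose exponentially below the one required by any classical reader. This protection has a price. At fixed loss, a dose ratio $\mathcal{A}$ requires a codebook of $2^{\Omega(\mathcal{A})}$ patterns, and the locked code meets this requirement up to a polylogarithmic factor in the exponent.

\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{I. Preliminaries}

For a contraction $V$ between one-photon spaces, $\Gamma(V)$ is the operator acting as $V^{\otimes n}$ on $n$ photons. For a one-photon observable $O$, $\dG(O)$ is its sum over all photons. Put $L_{S}=(1-S^{\dagger}S)^{1/2}$. A call to $S$ is dilated by $\Gamma(V_{S})$, where $V_{S}\alpha=S\alpha\oplus L_{S}\alpha$ and the second summand is a fresh environment.

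We purify all operations of the reader and denote the final vector by $\Psi_{S}$. A reader that has stopped makes its remaining calls on the vacuum. Sums over outcomes are to be read as integrals when the outcomes are continuous. If the same measurement is applied to unit vectors $\Psi$ and $\Psi'$, the resulting distributions satisfy
\begin{equation}
\TV^{2}\leq1-|\langle\Psi|\Psi'\rangle|^{2}\leq2\,|1-\langle\Psi|\Psi'\rangle|. \label{tv}
\end{equation}

The next three lemmas concern an arbitrary quantum reader of a disk. Write $\Psi_{x}=\Psi_{S_{x}}$, $V_{x}=V_{S_{x}}$ and $\mu=\sqrt{r_{0}r_{1}}+\sqrt{(1-r_{0})(1-r_{1})}\in[0,1]$. Let $\Pi_{xy}$ project onto the cells where $x$ and $y$ differ. The first lemma is an exact form of the overlap argument of Ref.~\cite{MMP}.

\begin{lemma}\label{L1}
There are a Hilbert space $\mathcal{K}$ and vectors $a_{x}\in\mathbb{C}^{M}\otimes\mathcal{K}$, one for each pattern on which the energy is finite, such that $\|a_{x}\|^{2}$ is the energy on $x$ and
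\begin{equation}
1-\langle\Psi_{x}|\Psi_{y}\rangle=(1-\mu)\langle a_{x}|\Pi_{xy}|a_{y}\rangle .
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Let $\psi_{x}^{j,n}$ be the component of the state before call $j$ with $n$ incident photons. Put $W=V_{x}^{\dagger}V_{y}=1-(1-\mu)\Pi_{xy}$. Only the calls change the overlap, so
\[
1-\langle\Psi_{x}|\Psi_{y}\rangle=\sum_{j,n}\langle\psi_{x}^{j,n}|1-W^{\otimes n}|\psi_{y}^{j,n}\rangle,\qquad
1-W^{\otimes n}=\sum_{l=1}^{n}W^{\otimes(l-1)}\otimes(1-W)\otimes1^{\otimes(n-l)}.
\]
Take $a_{x}=\bigoplus_{j,n}\bigoplus_{l=1}^{n}(V_{x}^{\otimes(l-1)}\otimes1)\psi_{x}^{j,n}$, where the $l$th photon provides the factor $\mathbb{C}^{M}$. Its squared norm is $\sum_{j,n}n\|\psi_{x}^{j,n}\|^{2}$. $\blacksquare$

\begin{lemma}\label{L2}
Suppose the pattern is a function of a uniform string $\xi\in\{0,1\}^{n}$, $n\geq2$, and each cell depends on at most $s$ of its bits. If the energy is at most $N$ for every $\xi$, then any classical output $\omega$ of the reader has mutual information $I(\xi;\omega)\leq sN\log_{2}n+2$ bits.
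\end{lemma}

\noindent\textit{Proof.} By Holevo's bound, $I(\xi;\omega)$ is at most the entropy of $\Ex|\Psi_{\xi}\rangle\langle\Psi_{\xi}|$. This equals the entropy of the first register of $2^{-n/2}\sum_{\xi}|\xi\rangle|\Psi_{\xi}\rangle$. Qubit $i$ of that register is found in the state $|-\rangle$ with probability
\[
\delta_{i}=\tfrac12\,\Ex\big(1-\mathrm{Re}\langle\Psi_{\xi}|\Psi_{\xi\oplus e_{i}}\rangle\big),
\]
where $\xi\oplus e_{i}$ is $\xi$ with bit $i$ flipped. Let $\Pi_{i}$ project onto the cells that depend on bit $i$. Lemma~\ref{L1} gives $\delta_{i}\leq\frac12\Ex\|\Pi_{i}a_{\xi}\|^{2}$, so $\sum_{i}\delta_{i}\leq sN$. By subadditivity, the entropy is at most $\sum_{i}h(\delta_{i})$, with $h$ the binary entropy. Finally, $h(\delta)\leq\delta\log_{2}n-\log_{2}(1-1/n)\leq\delta\log_{2}n+2/n$. $\blacksquare$

\begin{lemma}\label{L3}
Suppose the energy is at most $N$ on every pattern in $\{0,1\}^{M}$. For each integer $D\geq N$, the probability of a given output is within $3\sqrt{N/D}$ of a real polynomial in $x$ of degree at most $2D$, uniformly in $x$.
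\end{lemma}

\noindent\textit{Proof.} We use the catalyst construction of Belovs and Yolcu \cite{Belovs}. Put $O_{x}=\mathrm{diag}((-1)^{x_{i}})$ and $c_{x}=\sqrt{(1-\mu)/2}\,a_{x}$. Since $O_{x}O_{y}=1-2\Pi_{xy}$, Lemma~\ref{L1} says that the families $1\oplus O_{x}c_{x}$ and $\Psi_{x}\oplus c_{x}$ have the same Gram matrix. Hence a contraction $U$, independent of $x$, maps the first family to the second.

Define $c^{0}=0$ and $\phi^{s}\oplus c^{s}=U(1\oplus O_{x}c^{s-1})$. Then
\[
\|\phi^{s}-\Psi_{x}\|^{2}+\|c^{s}-c_{x}\|^{2}\leq\|c^{s-1}-c_{x}\|^{2},
\]
so $\sum_{s=1}^{D}\|\phi^{s}-\Psi_{x}\|^{2}\leq N$. The average $\Phi_{x}$ of $\phi^{1},\dots,\phi^{D}$ is a vector-valued polynomial of degree at most $D$, and $\|\Phi_{x}-\Psi_{x}\|\leq\sqrt{N/D}\leq1$. If $\Pi$ projects onto the given output, $\|\Pi\Phi_{x}\|^{2}$ is the required polynomial. $\blacksquare$

\section*{II. Proof of Theorem \ref{T1}}

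Set
\[
t=\sqrt{r_{1}},\quad N=2^{\gamma k},\quad B=400N,\quad N'=\frac{B}{(1-t)^{2}},\quad \ell=\lceil qk/40\rceil,\quad \nu=2^{-4k^{3}}.
\]
Throughout, $k$ is large in terms of $r_{0}$ and $r_{1}$ only. We use two ensembles on $\mathcal{L}_{k}$. In both, the labels are uniform, mutually independent, and independent of $g$. In ensemble $0$, $g$ is a uniform permutation. In ensemble $1$, $g(z)=\lambda(Hz)$ with a uniform matrix $H$ and an independent uniform injection $\lambda$.

\subsection*{Step 1: Linear response and an energy cap}

Fix a classical reader. For a given pattern and a given record so far, the bench is in a coherent state. Indeed, the modes handed to the receiver are always in a product state with the remaining ones.

Fix a complete record $\omega$. Let $u$ be the direct sum, over all steps, of the amplitudes incident on the disk. Let $v$ be the direct sum of the amplitudes handed to the receiver. If the reflected amplitudes are regarded as free inputs, the rest of the bench is a lossless interferometer with displacements. Therefore
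\begin{equation}
u=d+GSu,\qquad v=d'+G'Su,\qquad\|G\|,\|G'\|\leq1, \label{net}
\end{equation}
where $S$ acts on each step separately. The data $d,d',G,G'$ depend on $\omega$ and not otherwise on the pattern. In the step index, $G$ is strictly lower triangular and $G'$ is lower triangular. The rows of these data for step $j$ depend only on the outcomes obtained before step $j$.

The energy is $\Ex\|u\|^{2}$. Since $\|S\|\leq t$, we have $(1-t)\|u\|\leq\|d\|\leq2\|u\|$.

Call a reader \emph{capped} if $\|d\|^{2}\leq B$ for every record. A capped reader has energy at most $N'$ on every pattern. Any reader can be capped by stopping it just before the bound would be violated. On a pattern where its energy was at most $N$, this happens with probability at most $4N/B=0.01$.

In Steps 2 to 5 we fix a capped reader and show that its record has almost the same distribution in the two ensembles.

\subsection*{Step 2: A fixed record exposes few addresses}

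This step is in the spirit of presampling for random oracles \cite{Unruh}. Decompose the disk as
\begin{equation}
S=\sqrt{r_{0}}\,1+\sum_{i}E_{i}(\pi(i))+\sum_{z}E_{z}(\pi(z),g(z)). \label{dec}
\end{equation}
Here $E_{i}(e)$ is $\sqrt{r_{1}}-\sqrt{r_{0}}$ times the projector onto the cells $y$ with $y\cdot e=1$ in the group of the point $i$. The operator $E_{z}(w,e)$ is defined in the same way in the group $(z,w)$ of the table $\Lambda$. Let $\Pi_{z,w}$ project onto that whole group. All these operators have norm at most $1$.

A \emph{letter} is a blank, a point $i$, or a pair $(z,e)$ of an address and a string $e\in\Ft^{k^{2}}$. Given $\pi$, these stand for $\sqrt{r_{0}}\,1$, $E_{i}(\pi(i))$ and $E_{z}(\pi(z),e)$, respectively. A \emph{path} $P$ is a sequence of $s$ letters, $0\leq s<\ell$, together with an end address $z$. If its letters stand for $E^{(1)},\dots,E^{(s)}$, put
\[
\chi_{P}=\Pi_{z,\pi(z)}\,GE^{(s)}\cdots GE^{(1)}d .
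\]
There are at most $2^{3k^{2}}$ letters, and hence at most $2^{3k^{2}\ell}\leq2^{3k^{3}}$ paths.

An address is \emph{exposed} if it is the end of a path with $\|\chi_{P}\|>\nu$. The set $\Sigma(\omega,\pi)$ of exposed addresses is defined without reference to $g$. We claim that, for every fixed $\omega$ and every integer $p\geq1$,
\begin{equation}
\Pr_{\pi}\big[\,|\Sigma(\omega,\pi)|>\sigma\,\big]\leq2^{-p},\qquad\sigma:=2^{k}\,2^{k\ell}(pk\ell)^{k}. \label{few}
\end{equation}

Say that a path \emph{touches} the points that occur as its letters and the points of all its addresses, including the end address. It touches at most $k\ell$ points, and $\chi_{P}$ depends only on their labels. A point is \emph{guessed} by $P$ if it belongs to the end address and is not itself a letter of $P$.

Let $i$ be guessed by $P$, and fix all labels except $\pi(i)$. Consider the rightmost factor of $\chi_{P}$ whose address $z'$ contains $i$. This may be the final projector. The vector $\phi$ on which it acts is independent of $\pi(i)$, and $\|\phi\|^{2}\leq B$. Moreover $\|\chi_{P}\|\leq\|\Pi_{z',\pi(z')}\phi\|$. Different values of $\pi(i)$ give mutually orthogonal projectors $\Pi_{z',\pi(z')}$. Hence
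\begin{equation}
\Pr_{\pi(i)}\big[\,\|\chi_{P}\|>\nu\,\big]\leq B\nu^{-2}2^{-m}=B\,2^{-4k^{3}}. \label{guess}
\end{equation}

Now suppose $|\Sigma|>\sigma$. For any set $\mathcal{T}$ of at most $pk\ell$ points, at most $\sigma$ addresses have fewer than $\ell$ points outside $\mathcal{T}$. To see this, choose the positions of those points, then their values, and then the remaining points from $\mathcal{T}$. Thus some exposed address has at least $\ell$ points outside $\mathcal{T}$. A path exposing it has fewer than $\ell$ letters, so it guesses a point outside $\mathcal{T}$.

Apply this repeatedly, taking for $\mathcal{T}$ the points touched by the paths already chosen. We obtain paths $P_{1},\dots,P_{p}$ with $\|\chi_{P_{a}}\|>\nu$, each of which guesses a point untouched by its predecessors. For a fixed sequence with the latter property, all $p$ inequalities hold with probability at most $(B2^{-4k^{3}})^{p}$. This follows by induction from Eq.~(\ref{guess}), since the first $p-1$ inequalities do not involve the new point guessed by $P_{p}$. A union bound over the sequences gives $(B2^{-k^{3}})^{p}\leq2^{-p}$, which proves Eq.~(\ref{few}).

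\subsection*{Step 3: The actual record exposes few addresses}

Run the reader on ensemble $0$. For fixed $g$, the pattern is a function of the $k2^{k}m$ bits of $\pi$, and each cell depends on at most $km$ of them. Since $\pi$ and $g$ are independent, Lemma~\ref{L2} gives
\[
I(\pi;\omega)\leq I(\pi;\omega|g)\leq I_{*}:=kmN'\log_{2}(k2^{k}m)+2 .
\]
Choose $p=\lceil100(I_{*}+1)\rceil=O(k^{5}N)$, which fixes $\sigma$.

Let $A$ be the event $|\Sigma(\omega,\pi)|>\sigma$. By Eq.~(\ref{few}), it has probability at most $2^{-p}$ under the product of the marginals of $\omega$ and $\pi$. Monotonicity of the relative entropy then gives $I(\pi;\omega)\geq p\Pr[A]-1$. Therefore, in ensemble $0$,
\begin{equation}
\Pr[A]\leq0.01 . \label{A}
\end{equation}

\subsection*{Step 4: Unexposed addresses can be blanked}

Define $\Sigma_{j}$ as we defined $\Sigma$, but with each $\chi_{P}$ restricted to the first $j$ steps. These sets increase to $\Sigma$. By triangularity, $\Sigma_{j}$ depends only on $\pi$ and the outcomes before step $j$.

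We can therefore define a \emph{censored} experiment. In its step $j$, the terms $E_{z}$ with $z\notin\Sigma_{j}$ are dropped from Eq.~(\ref{dec}). Fix $\pi$, $g$ and $\omega$, and let $\tilde{S}$ be the direct sum over the steps of the resulting disks. Then $\|\tilde{S}\|\leq t$. Let $\tilde{u},\tilde{v}$ solve Eq.~(\ref{net}) with $\tilde{S}$ in place of $S$. Subtracting the equations gives
\[
v-\tilde{v}=G'(1-\tilde{S}G)^{-1}(S-\tilde{S})u .
\]
Let $\Theta$ be the projector that selects, in each step $j$, the groups $(z,\pi(z))$ with $z\notin\Sigma_{j}$. Then $\|(S-\tilde{S})u\|\leq\|\Theta u\|$.

Expand $u=\sum_{s\geq0}(GS)^{s}d$. The terms with $s\geq\ell$ have total norm at most $t^{\ell}\sqrt{B}/(1-t)$. By Eq.~(\ref{dec}), the other terms contribute to $\Theta u$ a sum of vectors $\Theta\chi_{P}$ over distinct paths. Each has norm at most $\nu$, because $\Theta$ keeps only the steps before the end address of $P$ is exposed. Thus, for every record,
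\begin{equation}
\|v-\tilde{v}\|\leq\varepsilon:=\frac{2^{-k^{3}}}{1-t}+\frac{t^{\ell}\sqrt{B}}{(1-t)^{2}} . \label{eps}
\end{equation}
Since $t^{\ell}\leq2^{-\gamma k}$ and $\sqrt{B}=20\cdot2^{\gamma k/2}$, we have $\varepsilon\to0$.

Keep $\pi$ and $g$ fixed, and let $\mathsf{P}$ and $\tilde{\mathsf{P}}$ be the laws of the record in the real and censored experiments. In step $j$ the receiver gets a coherent state of amplitude $v_{j}$ or $\tilde{v}_{j}$, determined by the earlier record $\omega_{<j}$. Purify the receiver, storing different records in orthogonal states. The phases of the coherent states may be chosen freely for each record, so we take their overlap to be $\exp(-\|v_{j}-\tilde{v}_{j}\|^{2}/2)$. In step $j$, the overlap of the two purified states then changes by at most
\[
\sum_{\omega_{<j}}\tfrac12\|v_{j}-\tilde{v}_{j}\|^{2}\sqrt{\mathsf{P}(\omega_{<j})\tilde{\mathsf{P}}(\omega_{<j})}
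\leq\tfrac14(\Ex_{\mathsf{P}}+\Ex_{\tilde{\mathsf{P}}})\|v_{j}-\tilde{v}_{j}\|^{2}.
\]
By Eq.~(\ref{eps}), these changes sum to at most $\varepsilon^{2}/2$. Equation~(\ref{tv}) yields
\begin{equation}
\TV(\mathsf{P},\tilde{\mathsf{P}})\leq\varepsilon\quad\text{for all }\pi,g. \label{cens}
\end{equation}

\subsection*{Step 5: The censored experiment sees no collision}

For fixed $\pi$, the censored experiment can be simulated by a classical randomized algorithm that looks up $g$ on $\Sigma_{j}$ before step $j$. Indeed, the state of the receiver is a known function of the record and the values already looked up.

In ensemble $0$, each new address returns a uniform string among those not yet returned. The same holds in ensemble $1$ as long as the addresses have distinct images under $H$. We can thus run the algorithm on ensemble $0$, draw $H$ independently, and couple this to a run on ensemble $1$ that agrees with it until two of its addresses have the same image.

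Two fixed distinct addresses have the same image with probability $2^{-R}$. By Eqs.~(\ref{A}) and (\ref{cens}), the censored run on ensemble $0$ looks up more than $\sigma$ addresses with probability at most $0.01+\varepsilon$. Using Eq.~(\ref{cens}) once more for each ensemble, the laws $\mathsf{P}_{0},\mathsf{P}_{1}$ of the real record satisfy
\[
\TV(\mathsf{P}_{0},\mathsf{P}_{1})\leq0.01+3\varepsilon+\sigma^{2}2^{-R}.
\]
Here $\log_{2}\sigma=(q/40+\gamma+o(1))k^{2}\leq(q/20+o(1))k^{2}$, while $R=(q/4+o(1))k^{2}$. For large $k$, every capped reader therefore obeys
\begin{equation}
\TV(\mathsf{P}_{0},\mathsf{P}_{1})\leq0.02 . \label{ind}
\end{equation}

\subsection*{Step 6: Reducing the codebook}

As in the polynomial method and the replacement of random oracles by functions of limited independence \cite{Poly}, only low moments of the ensembles matter. Let $D=\lceil10^{4}N'\rceil$. There are at most $(M+1)^{2D}$ multilinear monomials of degree at most $2D$, including the constant. By Carath\'eodory's theorem, each ensemble can be replaced by a distribution on at most $(M+1)^{2D}$ of its own patterns, with the same expectations for all these monomials. Let $X_{k}$ be the union of the two new supports. It does not depend on any reader, and $\log_{2}|X_{k}|=O(D\log M)=O(k^{4}2^{\gamma k})$.

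Suppose a classical reader has energy at most $N$ and error at most $1/3$ on every pattern of $X_{k}$. Cap it as in Step 1. Its probabilities of answering $1$ in the two new ensembles then differ by at least $1/3-0.02$.

By Lemma~\ref{L3}, its probability of answering $1$ is within $0.03$ of a polynomial of degree at most $2D$ on all patterns. Passing from a new ensemble to the original one thus changes this probability by at most $0.06$. By Eq.~(\ref{ind}), the difference is at most $0.02+0.12$, a contradiction. $\blacksquare$

\section*{III. Proof of Theorem \ref{T2}}

\subsection*{Queries with erasure}

Place the disk in one arm of a balanced Mach-Zehnder interferometer. In the other arm place a beam splitter with amplitude transmission $(\sqrt{r_{0}}+\sqrt{r_{1}})/2$. Up to a global sign, the matrix from the input to the difference port is $\sqrt{q}\,O_{x}$, where $O_{x}=\mathrm{diag}((-1)^{x_{i}})$. A single photon reaches this port with probability $q$, whatever its state, and has then undergone $O_{x}$. Otherwise it is discarded. The receiver learns which case occurred from a nondemolition count of the total photon number.

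To load a register onto such a photon, the source emits $M$ identical TMSV states, and the receiver counts the total number of idler photons in the same way. Unless the count is one, the signal is diverted before it meets the disk and the attempt is repeated. If the count is one, the state is $M^{-1/2}\sum_{i}|i\rangle|i\rangle$, with one photon on each side. The receiver then teleports its register onto the signal photon \cite{Teleport}. The correction is a permutation of the modes with phase shifts, which the bench performs by classical feedback.

Conjugating the parity index $y$ by Hadamard gates turns $O_{x}$ into the usual query $|a,e\rangle\mapsto|a,e\oplus F(a)\rangle$ to either table $F$. Thus at most one incident photon buys one query. It succeeds with probability $q$, and otherwise the queried registers are erased and the failure is flagged.

\subsection*{Sampling and decision}

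One sample is obtained as follows.
\begin{enumerate}
\item For each $j$, prepare $2^{-k/2}\sum_{z_{j}}|z_{j},\pi(j,z_{j})\rangle$, repeating until the query succeeds.
\item Query $\Lambda$ on these $k$ blocks and a blank register. On failure, start again. On success, the state is proportional to $\sum_{z}|z,\pi(z),g(z)\rangle$.
\item Query $\pi$ once on each block, so as to reset its label to zero. Let $J$ be the set of blocks where this succeeds. Measure the registers $z_{j}$, $j\in J$, in the Hadamard basis.
\end{enumerate}
The mean number of queries is $(k/q+1)/q+k\leq3k/q^{2}$.

Each block belongs to $J$ independently with probability $q$. The erased blocks are traced out, so the state of the others is the same as if every query in the last stage had succeeded. The outcome is therefore the restriction to $J$ of a string $y$, independent of $J$, obtained by measuring the first register of the normalized state $\sum_{z}|z,g(z)\rangle$ in the Hadamard basis. If $f=0$, this register is maximally mixed and $y$ is uniform. If $f=1$, the state is invariant under translations by $\ker H$, so $y$ lies in the row space of $H$ \cite{Simon}.

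Keep a sample if $|J|\geq qk/2$. For $qk\geq8$ this has probability at least $1/2$, by Chebyshev's inequality. A kept sample contains at least $2R$ bits. Collect $k^{2}+1$ of them. Answer $1$ exactly when there is an $R\times k^{2}$ matrix whose row space contains an extension of every kept sample.

If $f=1$, this answer is always correct. If $f=0$, a fixed matrix fits each kept sample with probability at most $2^{R}2^{-2R}$. The error is then at most $2^{Rk^{2}}2^{-R(k^{2}+1)}=2^{-R}$.

The mean total number of queries is at most $6k(k^{2}+1)/q^{2}$. Stop after $20$ times this number. Also limit the heralding attempts to a finite number that suffices with probability $0.99$. The total error is at most $2^{-R}+0.05+0.01\leq1/10$ for large $k$. $\blacksquare$

\section*{IV. Proof of Theorem \ref{T3}}

\subsection*{A quadratic hybrid inequality}

For a quantum reader, let $\mathsf{P}_{S}$ be its output distribution on $S$. When its energy on $Z$ is finite, define the positive matrix $\mathsf{N}_{Z}$ by $\Tr(O\mathsf{N}_{Z})=\sum_{j}\langle\dG(O)\rangle_{j}$, where the expectation refers to the light incident on $Z$ in call $j$. Thus $\Tr\,\mathsf{N}_{Z}$ is the energy on $Z$.

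\begin{lemma}\label{L4}
For $0<t<1$ there is $c_{t}=O((1-t)^{-3})$ such that, whenever $\|S\|,\|Z\|\leq t$, every quantum reader with finite energy on $Z$ satisfies
\begin{equation}
\TV(\mathsf{P}_{S},\mathsf{P}_{Z})^{2}\leq c_{t}\,\Tr\big[(S-Z)^{\dagger}(S-Z)\,\mathsf{N}_{Z}\big].
\end{equation}
\end{lemma}

\noindent The right side involves only the run on $Z$, and it has no factor depending on the number of calls.

\medskip
\noindent\textit{Proof.} Put $\Delta=S-Z$, $\epsilon=1-t^{2}$ and $\tau=(1+\epsilon^{2}/4)^{-1/2}<1$. We first join $Z$ to $S$ by a holomorphic family of contractions. Since $ZL_{Z}=L_{Z^{\dagger}}Z$, all vectors $\alpha,\beta$ satisfy
\begin{equation}
\|\alpha\|^{2}+\|\beta\|^{2}=\|Z\alpha+L_{Z^{\dagger}}\beta\|^{2}+\|L_{Z}\alpha-Z^{\dagger}\beta\|^{2}. \label{halmos}
\end{equation}
Take $\beta=L_{Z^{\dagger}}^{-1}\Delta\alpha$, so that $\|\beta\|^{2}\leq\|\Delta\alpha\|^{2}/\epsilon\leq4\|\alpha\|^{2}/\epsilon$. Define the matrix $K$ by $K\alpha=L_{Z}\alpha-Z^{\dagger}\beta$. Equation~(\ref{halmos}) gives
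\[
\|K\alpha\|^{2}\geq\|\beta\|^{2}+\epsilon\|\alpha\|^{2}\geq\tau^{-2}\|\beta\|^{2}.
\]
Hence $K$ is invertible, and $Y=L_{Z^{\dagger}}^{-1}\Delta K^{-1}$ has norm at most $\tau$. Also $YL_{Z}\alpha=\beta+YZ^{\dagger}\beta$, which implies
\begin{equation}
L_{Z}Y^{\dagger}YL_{Z}\leq(4/\epsilon)\,\Delta^{\dagger}\Delta . \label{Y}
\end{equation}

For complex $|\zeta|<1$, set
\[
Y_{\zeta}=\zeta Y/\tau,\quad K_{\zeta}=(1+Z^{\dagger}Y_{\zeta})^{-1}L_{Z},\quad S_{\zeta}=Z+L_{Z^{\dagger}}Y_{\zeta}K_{\zeta},\quad C=(1-Y^{\dagger}Y/\tau^{2})^{1/2}.
\]
Then $S_{0}=Z$, $K_{0}=L_{Z}$, $S_{\tau}=S$ and $K_{\tau}=K$. Define $V(\zeta)\alpha=S_{\zeta}\alpha\oplus CK_{\zeta}\alpha$. Applying Eq.~(\ref{halmos}) with $\beta=Y_{\zeta}K_{\zeta}\alpha$, we find
\[
\|V(\zeta)\alpha\|^{2}=\|\alpha\|^{2}-(1-|\zeta|^{2})\,\tau^{-2}\|YK_{\zeta}\alpha\|^{2}\leq\|\alpha\|^{2}.
\]

Let $\Phi(\zeta)$ be the final vector of the purified reader when each call is replaced by $\Gamma(V(\zeta))$. Its norm is at most $1$. It is holomorphic in $\zeta$, being a bounded pointwise limit of the holomorphic vectors obtained by truncating the photon number in each call. Therefore
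\[
F(\zeta)=1-\mathrm{Re}\langle\Psi_{Z}|\Phi(\zeta)\rangle
\]
is a nonnegative harmonic function on $|\zeta|<1$. Harnack's inequality gives $F(\tau)\leq\frac{1+\tau}{1-\tau}F(0)$.

The vector $\Phi(0)$ is obtained from $\Psi_{Z}$ by applying $C$ to every photon in the environment. Since $0\leq C\leq1$, we have $1-\Gamma(C)\leq\dG(1-C)\leq\dG(1-C^{2})$. Together with Eq.~(\ref{Y}), this gives
\[
F(0)\leq\Tr\big[L_{Z}(1-C^{2})L_{Z}\mathsf{N}_{Z}\big]\leq\frac{4}{\epsilon\tau^{2}}\Tr(\Delta^{\dagger}\Delta\,\mathsf{N}_{Z}).
\]

Since $V(\tau)$ is a contraction with first block $S$, its second block equals $WL_{S}$ for a contraction $W$. Thus $\Phi(\tau)$ is obtained from $\Psi_{S}$ by a contraction on the environment, which commutes with the reader's measurement. Consequently
\[
1-F(\tau)\leq|\langle\Psi_{Z}|\Phi(\tau)\rangle|\leq\sum_{y}\sqrt{\mathsf{P}_{Z}(y)\mathsf{P}_{S}(y)}\leq1-\tfrac12\TV(\mathsf{P}_{S},\mathsf{P}_{Z})^{2}.
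\]
The lemma follows with $c_{t}=8(1+\tau)/[\epsilon\tau^{2}(1-\tau)]=O(\epsilon^{-3})$. $\blacksquare$

\subsection*{Bounding the energy outside $X$}

We will apply Lemma~\ref{L4} to averages $Z$ of memories in $X$, on which the given reader has no energy guarantee. We therefore modify the reader first.

Let $\vartheta=\delta^{4}/(1024N)$. Before each call, apply the instrument with Kraus operators $A=(1-\vartheta)^{\hat{n}/2}$ and $(1-A^{2})^{1/2}$, where $\hat{n}$ counts the photons about to be sent. On the second outcome, stop with a fixed output. Since $\vartheta\hat{n}A^{2}\leq1-A^{2}$, the mean number of photons sent in a call is at most $1/\vartheta$ times the probability of stopping there. The modified reader thus has energy at most $1/\vartheta$ on every memory.

Now let $S\in X$. Let $\psi_{j}$ be the original state before call $j$, and let $\psi_{j}'$ be the unnormalized surviving branch of the modified reader before its $j$th test. The overlap of the two final states differs from $1$ by
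\[
\Big|\sum_{j}\langle\psi_{j}|1-A|\psi_{j}'\rangle\Big|
\leq\Big(\sum_{j}\langle\psi_{j}|1-A|\psi_{j}\rangle\Big)^{1/2}\Big(\sum_{j}\langle\psi_{j}'|1-A|\psi_{j}'\rangle\Big)^{1/2}\leq\sqrt{\vartheta N}.
\]
Here we used $1-A\leq1-A^{2}\leq\vartheta\hat{n}$, and the fact that the stopping probabilities sum to at most $1$. By Eq.~(\ref{tv}), the modified output distribution $\mathsf{P}_{S}'$ obeys
\begin{equation}
\TV(\mathsf{P}_{S},\mathsf{P}_{S}')\leq\delta/4\qquad(S\in X). \label{fuse}
\end{equation}

\subsection*{The classical reader}

First fix a prior on $X$. After $j$ pulses, let $Z_{j}$ be the posterior mean of $S$, so that $\|Z_{j}\|\leq t$. Let $\eta_{j}$ be the largest eigenvalue of the posterior mean of $(S-Z_{j})^{\dagger}(S-Z_{j})$, and let $\alpha$ be a corresponding unit eigenvector. The next pulse is the coherent state of amplitude $\alpha$, which has energy $1$. Heterodyne detection gives an outcome $y\in\mathbb{C}^{M}$ with density $\rho_{S}(y)\propto\exp(-\|y-S\alpha\|^{2})$.

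Let $\bar{\rho}$ be the posterior average of $\rho_{S}$, and let $S'$ be an independent posterior sample. The relative entropy in nats is at least the squared $L^{2}$ distance between the square roots of the densities. Hence the information gained from this pulse is at least
\[
\Ex\|\sqrt{\rho_{S}}-\sqrt{\bar{\rho}}\|_{2}^{2}\geq\tfrac12\Ex\|\sqrt{\rho_{S}}-\sqrt{\rho_{S'}}\|_{2}^{2}
=\Ex\big[1-e^{-\|(S-S')\alpha\|^{2}/4}\big]\geq\eta_{j}/4 .
\]
The last step uses $1-e^{-s}\geq s/2$ on $[0,1]$ and $\Ex\|(S-S')\alpha\|^{2}=2\eta_{j}$. By the chain rule, $\sum_{j<T}\Ex\,\eta_{j}\leq4\ln|X|\leq4b$ for every $T$.

Take $T=\lceil64c_{t}b/(\vartheta\delta^{2})\rceil$. Stop after a uniformly random number $j\in\{0,\dots,T-1\}$ of pulses, and put $Z=Z_{j}$. Output a sample from $\mathsf{P}_{Z}'$. This distribution is known from the description of the modified quantum reader, so sampling it needs no further call.

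Given the record, $\mathsf{N}_{Z}$ is fixed and has trace at most $1/\vartheta$. Averaging Lemma~\ref{L4} over the posterior, and then over the record, gives
\[
\Ex\,\TV(\mathsf{P}_{S}',\mathsf{P}_{Z}')^{2}\leq\frac{c_{t}}{\vartheta}\cdot\frac{4b}{T}\leq\frac{\delta^{2}}{16}.
\]

It remains to remove the prior. Consider all randomized procedures that use at most $T$ such pulses and return an estimate $Z$. Their risk vectors, with entries $\Ex[\TV(\mathsf{P}_{S}',\mathsf{P}_{Z}')\,|\,S]$, form a convex subset of $[0,1]^{X}$. For every prior, one of these vectors has average at most $\delta/4$. By the minimax theorem applied to the closure of this set, one procedure has all its entries at most $\delta/2$.

By convexity of $\TV$ and Eq.~(\ref{fuse}), the output of this procedure is within $\delta$ of $\mathsf{P}_{S}$ for every $S\in X$. Its energy is at most $T=O((1-t)^{-3}\delta^{-6}Nb)$. $\blacksquare$

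\section*{V. Proof of Corollary \ref{C1}}

If a reader has error at most $1/3$ and $f(x)\neq f(y)$, then $|\langle\Psi_{x}|\Psi_{y}\rangle|\leq\sqrt{8}/3$. Lemma~\ref{L1} gives $N_{q}(f)\geq1-\sqrt{8}/3>1/20$. Apply Theorem~\ref{T3} with $N=20N_{q}(f)$, $t=\sqrt{r_{1}}$ and $\delta=1/12$. The resulting classical reader has error at most $5/12$, and a majority vote over a constant number of runs reduces this to $1/3$. Thus $N_{c}(f)=O(bN_{q}(f))$.

For the lower bound, let $c$ be the constant in the size estimate of Theorem~\ref{T1}, and choose the largest $k$ with $ck^{4}2^{\gamma k}\leq b$. Then $k=\Theta(\log b)$ and $2^{\gamma k}=\Omega(b/\log^{4}b)$. Theorems~\ref{T1} and \ref{T2}, applied to $X_{k}$, give the remaining claims. $\blacksquare$

\end{document}
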